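# Eigenvalues of Gaussian Hessenberg matrices with a staircase border: an exact law and a Painlevé II edge

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the complex eigenvalues of square matrices with i.i.d. complex Gaussian entries on a Young diagram whose border is a regular staircase parallel to the main diagonal. When the size grows and the steps and their distance from the diagonal stay fixed, the empirical eigenvalue distribution converges almost surely, and we compute the limit. The mass of a disc is a covariance for a block-shaped random matrix conditioned on its norm. For unit steps it is a ratio of Toeplitz determinants. If the distance from the diagonal then tends to infinity, the limit approaches the circular law. Its density at the edge has the profile $-4qq'$, where $q$ is the Hastings–McLeod solution of Painlevé II, in place of the error function of the Ginibre ensemble.

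## 1. Introduction

Fill the boxes of a Young diagram with independent complex Gaussian variables and put zeros elsewhere. The singular values of the resulting matrix form a biorthogonal ensemble [1, 6, 12]. Their limiting distribution was found by Dykema and Haagerup [9] for triangular shapes, by Cunden, Ligabò and Monni [8] for dilated staircases, and in [3, 5] for dilations of other diagrams. The paper [8] ends by asking for more shapes with an explicit limit, and for information at the microscopic scale.

We take up these questions for the *eigenvalues*, when the border of the diagram is a staircase parallel to the diagonal. Such a matrix is a generalised Hessenberg matrix, and it is similar to a one-dimensional non-Hermitian band matrix (Remark 1).

For non-Hermitian chains, the limiting distribution is usually known only through a Lyapunov exponent that one cannot compute [15]. For wide variance profiles it is described by deterministic equations [2, 7, 17]. Local statistics and characteristic polynomials of non-Hermitian band matrices have recently been studied in [16, 20]. For Hermitian band matrices, Sodin [21] showed that a narrow band has its own edge density; see [13] for a conjectured description. We know of no earlier determination of the corresponding density in a non-Hermitian band model.

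There are two main results, both for complex Gaussian entries. Theorem 1 gives the limiting eigenvalue distribution for every fixed staircase, in terms of the block-shaped matrix of [8]. Theorem 2 shows that, as the staircase moves away from the diagonal, the edge of this distribution is governed by the Tracy–Widom law. For unit steps we also obtain closed formulae (Proposition 2 and Corollary 1).

## 2. Staircases and Hessenberg shapes

We write $|A|^2=\operatorname{Tr}AA^*$, and $\|A\|$ for the operator norm. A *contraction* is an $n\times n$ matrix with $\|A\|\le1$. A *standard Gaussian* has density $\pi^{-1}e^{-|x|^2}$ on $\mathbb C$.

Fix integers $N,r\ge1$ and put $n=rN$. Consider the algebra of block lower triangular matrices
$$\mathfrak p=\{b\in\mathbb C^{n\times n}:\ b_{ij}=0\ \text{ if }\ \lceil j/N\rceil>\lceil i/N\rceil\}.$$
Let $Z\in\mathfrak p$ have independent standard Gaussians in its free positions. With its rows reversed, $Z$ is the *block-shaped random matrix* of [8], whose shape is the staircase $(r,r-1,\dots,1)$ dilated by $N$.

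For $m\ge1$, let $H_m$ be the $mn\times mn$ matrix with independent standard Gaussians in the positions
$$\lceil j/N\rceil\le\lceil i/N\rceil+r,$$
and zeros elsewhere. These positions form a Young diagram in the French convention. The convention matters here, since reversing the rows changes the eigenvalues. Cut into $n\times n$ blocks, $H_m$ has full blocks on and below the diagonal, copies of $Z$ just above it, and zeros further up.

**Example 1.** For $N=1$ and $r=2$ the patterns are
$$Z=\begin{pmatrix}*&0\\ *&*\end{pmatrix},\qquad
H_3=\begin{pmatrix}*&*&*&0&0&0\\ *&*&*&*&0&0\\ *&*&*&*&*&0\\ *&*&*&*&*&*\\ *&*&*&*&*&*\\ *&*&*&*&*&*\end{pmatrix}.$$

We denote by $\mu_m$ the empirical distribution of the eigenvalues of $H_m$, without any rescaling.

## 3. Known cases

### 3.1. Full matrices

The matrix $H_1$ is an $n\times n$ Ginibre matrix. For large $n$ its eigenvalues fill the disc $|z|^2\le n$ uniformly [14]. At $|z|^2=n+\xi\sqrt n$, the ratio of the mean density to its bulk value tends to $\frac12\operatorname{erfc}(\xi/\sqrt2)$ [11].

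### 3.2. Triangular matrices

For $N=1$ and $r=0$ the pattern is triangular, and the eigenvalues are the diagonal entries. We therefore write $\mu_{1,0}$ for the standard Gaussian law.

### 3.3. Singular values of block-shaped matrices

By [8], as $N\to\infty$ the limiting spectral distribution of $ZZ^*/N$ has support $[0,L(r)]$, where
$$L(r)=\frac{(r+1)^{r+1}}{r^r}.$$
We shall need the law at finite $N$.

**Proposition 1** (Adler, van Moerbeke and Wang [1]; see also [6, 12]). *The eigenvalues of $ZZ^*$ have joint density on $(0,\infty)^n$ proportional to*
$$\prod_{i<i'}(x_{i'}-x_i)\ \det\big[x_i^{\,j}(\log x_i)^k\big]\ \prod_ie^{-x_i},$$
*where the columns are indexed by $0\le j<N$, $0\le k<r$.*

This is the multiple Laguerre ensemble of [1] with exponents $\alpha_i=N\lceil i/N\rceil-i$. The logarithms appear because each exponent is repeated $r$ times.

Finally, let $F_2$ be the Tracy–Widom distribution, so that $F_2(\xi)$ is the Fredholm determinant of the Airy kernel on $(\xi,\infty)$. It satisfies $(\log F_2)''=-q^2$, where $q$ is the Hastings–McLeod solution [18, 22] of
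$$q''=\xi q+2q^3,\qquad q(\xi)\sim\operatorname{Ai}(\xi)\quad(\xi\to+\infty).$$

## 4. Hessenberg-shaped random matrices

**Theorem 1.** *Fix $N,r\ge1$. With probability one, $\mu_m$ converges weakly as $m\to\infty$ to a deterministic probability measure $\mu_{N,r}$. This measure is rotation invariant and has a real-analytic density $\rho_{N,r}$. For every $s>0$,*
$$\mu_{N,r}\big(|z|^2\le s\big)=\frac1n\operatorname{Cov}\Big(\operatorname{Tr}ZZ^*,\ \log\det ZZ^*\ \Big|\ \|Z\|^2\le s\Big).\tag{1}$$

For unit steps the covariance can be evaluated. Let $T_k$ be a $k\times k$ triangular matrix of independent standard Gaussians. Put $P_k(s)=\mathbb P(\|T_k\|^2\le s)$ and $P_0=1$.

**Proposition 2.** *For $r\ge1$ and $s>0$,*
$$\mu_{1,r}\big(|z|^2\le s\big)=\frac{P_{r+1}(s)\,P_{r-1}(s)}{P_r(s)^2}.\tag{2}$$
*Moreover $P_k(s)=\det[c_{i-j}(s)]_{i,j=0}^{k-1}$, where*
$$c_l(s)=\sum_{p\ge1}(-1)^{p-1}p^{\,l}\,\frac{s^p}{p!},\qquad l\in\mathbb Z.$$

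**Example 2.** For the ordinary Hessenberg matrix, $N=r=1$, this gives
$$\mu_{1,1}\big(|z|^2>s\big)=\frac{s}{4\sinh^2(s/2)}\int_0^s\frac{1-e^{-x}}x\,dx .$$

Solving (2) for $P_k$ gives $P_k(s)=\prod_{r=0}^{k-1}\mu_{1,r}(|z|^2\le s)^{k-r}$, which can be read as follows.

**Corollary 1.** *The norm of $T_k$ has the law of the largest modulus among $k(k+1)/2$ independent points, of which $k-r$ have law $\mu_{1,r}$, for $r=0,\dots,k-1$.*

We now move the staircase away from the diagonal. Set
$$s_*=NL(r),\qquad \varepsilon=\big(2r(r+1)N^2\big)^{-1/3}.$$
Thus $s_*$ is of order $n$, and $\varepsilon$ is of order $n^{-2/3}$.

**Theorem 2.** *Let $N$ and $r$ vary in any way such that $n=rN\to\infty$.*

*(i) For $0<\sigma<1$, we have $\mu_{N,r}(|z|^2\le\sigma s_*)\to\sigma$. That is, after rescaling by $\sqrt{s_*}$, the measure $\mu_{N,r}$ tends to the circular law.*

*(ii) Locally uniformly in $\xi\in\mathbb R$, with $s=s_*e^{\varepsilon\xi}$,*
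$$\varepsilon^{-1}\mu_{N,r}\big(|z|^2>s\big)\longrightarrow2q(\xi)^2,\tag{3}$$
$$\pi s_*\,\rho_{N,r}(\sqrt s)\longrightarrow-4q(\xi)q'(\xi)=2(\log F_2)'''(\xi).\tag{4}$$

*(iii) If $m\to\infty$ together with $n$, then (i) holds for $\mathbb E\mu_m$ in place of $\mu_{N,r}$. If $m/n^{4/3}\to\infty$, so does (3).*

**Remark 1.** Put $\theta=r/(r+1)$ and conjugate $H_m$ by $\operatorname{diag}(\theta^{\lceil i/N\rceil/2})$. The entries at block distance $d=\lceil i/N\rceil-\lceil j/N\rceil\ge-r$ then have variance $\theta^d$. This is a band matrix with an exponentially decaying profile. The profile has total mass $s_*$ and mean zero, and its standard deviation in lattice units is $w=N\sqrt{r(r+1)}$. The edge scale is $\varepsilon=(2w^2)^{-1/3}$ throughout the two-parameter family.

**Remark 2.** By the known expansions of $q$ [18, 22], the profile (4) behaves as
$$1+\tfrac12|\xi|^{-3}+o(|\xi|^{-3})\quad(\xi\to-\infty),\qquad \frac{1+o(1)}{\pi}\,e^{-\frac43\xi^{3/2}}\quad(\xi\to+\infty).$$
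Unlike the Ginibre profile, it rises above its bulk value before it falls.

## 5. Proofs

We express $\log|\det(H_m-z)|$ as a sum along a Markov chain and find the invariant law of that chain. This is the strategy of Dyson's solution of the disordered chain [10]. The invariance comes from a time reversal, in the spirit of the Burke-type identities of [19].

### 5.1. The limiting distribution

**Proof of Theorem 1.** Let $\mathfrak B=\{b\in\mathfrak p:\|b\|<1\}$. Let $\mathbb E_s$ be expectation under the probability measure on $\mathfrak B$ proportional to $e^{-s|b|^2}db$. Define the real-analytic function
$$U(s)=\frac1n\big(\mathbb E\log\det ZZ^*-\mathbb E_s\log\det bb^*\big).\tag{5}$$
For $s>0$, the matrix $\sqrt s\,b$ has the law of $Z$ conditioned on $\|Z\|^2\le s$. Differentiating (5) therefore shows that $sU'(s)$ is the right-hand side of (1).

Throughout, $s=|z|^2$ and $D=2+\log(2+s/n)$.

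**Claim 1.** *For all $N,r,m$ and $z$,*
$$\Big|\frac1{mn}\,\mathbb E\log|\det(H_m-z)|^2-U(s)\Big|\le\frac{2D}m.$$

**Claim 2.** *For fixed $N,r,z$, the fourth central moment of $\log|\det(H_m-z)|^2$ is $O(m^2)$.*

**Claim 3.** *Almost surely, $\sup_m\int|w|^2\,d\mu_m(w)<\infty$.*

These claims imply the theorem. Put $U_m(z)=\int\log|z-w|^2d\mu_m(w)$. By Claims 1 and 2, Borel–Cantelli and Fubini, almost surely $U_m(z)\to U(|z|^2)$ for almost every $z$. By Claim 3 the $\mu_m$ are tight and the $U_m$ are bounded in $L^2_{\rm loc}$, so the convergence holds in $L^1_{\rm loc}$. Hence $\mu_m=\Delta U_m/4\pi$ converges weakly to $\Delta U(|z|^2)/4\pi$. This measure has density $(sU')'/\pi$ and gives mass $sU'(s)$ to the disc $|z|^2\le s$.

For Claim 3, conjugate $H_m$ so that its $n\times n$ block $H_{pp'}$ is multiplied by $2^{p'-p}$. Schur's inequality gives
$$mn\int|w|^2d\mu_m\le\sum_{p'\le p+1}4^{p'-p}|H_{pp'}|^2 .$$
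This is a sum of independent exponential variables, with weights at most $4$ and total weight $O(m)$. By Chernoff's bound it exceeds $Cm$ with probability at most $e^{-m}$, for a suitable $C$. Borel–Cantelli proves the claim.

For the other two claims, define for a contraction $a$
$$d_m(a)=\log\big|\det\big(H_m-z\operatorname{diag}(a,1,\dots,1)\big)\big|^2,\qquad\varphi_m(a)=\mathbb E\,d_m(a).$$
Let $A_p$ be $n\times n$ Ginibre matrices and $B_p$ copies of $Z$, all independent. Starting from a contraction $a_0$, define the Markov chain
$$M_p=A_p-za_{p-1},\qquad Y_p=M_pM_p^*+B_pB_p^*,\qquad a_p=\big(1-B_p^*Y_p^{-1}B_p\big)^{1/2}.\tag{6}$$

**Lemma 1.** *The variable $d_m(a_0)$ has the law of $\sum_{p<m}\log\det Y_p+\log|\det M_m|^2$.*

**Lemma 2.** *The law of $(1-b^*b)^{1/2}$ under $\mathbb E_s$ is invariant for the chain (6).*

**Lemma 3.** *For every contraction $a_0$ and every $m$,*
$$0\le\varphi_m(a_0)-\varphi_m(0)\le nD,\qquad 0\le\mathbb E\log\det Y_1-\varphi_1(0)\le nD.$$

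Start the chain from the law in Lemma 2. Since $\det Y_p=|\det B_p|^2/\det(1-a_p^2)$, we have $\mathbb E\log\det Y_p=nU(s)$. Lemma 1 then gives
$$\mathbb E\varphi_m(a_0)=(m-1)nU(s)+\mathbb E\varphi_1(a_0).$$
By Lemma 3, $\mathbb E\varphi_m(a_0)$ is within $nD$ of $\varphi_m(1)$, and $\mathbb E\varphi_1(a_0)$ is within $nD$ of $nU(s)$. This proves Claim 1.

Now start from $a_0=1$ and reveal the pairs $(A_p,B_p)$ in order. The Doob martingale of the sum in Lemma 1 has as increments the conditionally centred versions of
$$\log\det Y_p+\varphi_{m-p}(a_p)-\varphi_{m-p}(0)\quad(p<m),\qquad\text{and}\qquad\log|\det M_m|^2 .$$
These have uniformly bounded fourth moments. Indeed, Lemma 3 bounds the terms in $\varphi$, and
$$|\det M_p|^2\le\det Y_p\le(|A_p|+|B_p|+|z|)^{2n}.$$
Also, $|\det M_p|$ is the product of the distances from each row to the span of the previous rows. Conditionally on the past and on those rows, each distance is below $t$ with probability at most $t^2$. Burkholder's inequality now gives Claim 2. $\square$

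We turn to the three lemmas.

**Proof of Lemma 1.** The case $m=1$ is immediate. For $m\ge2$, the first block row of the matrix is $(M_1,B_1,0,\dots,0)$. Write $Y_1=KK^*$, and put $c=K^{-1}M_1$ and $b=K^{-1}B_1$. The rows of $(c,b)$ are orthonormal, so they can be completed to a unitary matrix
$$\Omega=\begin{pmatrix}c&b\\ c'&b'\end{pmatrix}.$$
Here $b'^*b'=1-b^*b=a_1^2$. After multiplying $(c',b')$ on the left by a unitary, we may assume that $b'=a_1$.

Multiply the first two block columns of the matrix on the right by $\Omega^*$. The first block row becomes $(K,0,\dots,0)$. Below it, the random part of these two columns is a *full* Gaussian matrix independent of $\Omega$, so its conditional law is unchanged. Their deterministic part is $(0,-z)$ in the second block row, and this becomes $(-zb^*,-za_1)$.

Hence $d_m(a_0)=\log\det Y_1+d'_{m-1}(a_1)$, where $d'_{m-1}$ is built from a copy of $H_{m-1}$ independent of $(A_1,B_1)$. Induction completes the proof. $\square$

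**Proof of Lemma 2.** We use two systems of polar coordinates on $\mathbb C^{n\times n}\times\mathfrak p$. For measurable $f\ge0$,
$$\int f(M,B)\,dM\,dB=C\int f\big(K(1-bb^*)^{1/2}V,\ Kb\big)\,|\det K|^{2n}\,dK\,db\,dV,\tag{7}$$
$$\int f(M,B)\,dM\,dB=C\int f\big(V(1-b^*b)^{1/2}K,\ bK\big)\,|\det K|^{2n}\,dK\,db\,dV.\tag{8}$$
Here $K\in\mathfrak p$ and $b\in\mathfrak B$ carry Lebesgue measure, $V$ is Haar distributed in the unitary group, and $C$ does not depend on $f$.

To prove (7), write $M=S^{1/2}V$ with $S>0$. For square complex matrices, $dM$ is a multiple of $dS\,dV$. Substituting $Y=S+BB^*$ turns the left-hand side into a multiple of
$$\int_{Y>0}dY\int_{BB^*<Y}dB\int dV\ f\big((Y-BB^*)^{1/2}V,B\big).$$
The invertible elements of $\mathfrak p$ form a group. Its left Haar measure is $dK/J(K)$, where $J(K)$ is the real Jacobian of $b\mapsto Kb$ on $\mathfrak p$. The group acts on positive definite matrices by $Y\mapsto KYK^*$, transitively by the Cholesky decomposition, and with compact stabilisers. So the image of $dK/J(K)$ under $K\mapsto KK^*$ is a multiple of the invariant measure $(\det Y)^{-n}dY$.

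We may thus put $Y=KK^*$ and replace $dY$ by $|\det K|^{2n}dK/J(K)$. The substitution $B=Kb$ cancels $J(K)$. Finally, $(Y-BB^*)^{1/2}V$ has the same law as $K(1-bb^*)^{1/2}V$. This proves (7).

Let $R$ be the permutation matrix that reverses the order of the indices. The map $x\mapsto Rx^*R$ reverses products, commutes with adjoints, and preserves $\mathfrak p$, $\mathfrak B$ and all the measures. It turns (7) into (8).

Now let $a_0=(1-b_0^*b_0)^{1/2}$, with $b_0$ distributed according to $\mathbb E_s$. The next state depends on $M_1$ only through $M_1M_1^*$. We may therefore replace $a_0$ by $a_0V_0^*$, with $V_0$ an independent Haar unitary. Since $|a_0|^2+|b_0|^2=n$, the joint density of $(b_0,V_0,M_1,B_1)$ is proportional to
$$e^{-s|b_0|^2-|M-za_0V_0^*|^2-|B|^2}=e^{-sn}\,e^{-|M|^2-|B|^2+2\operatorname{Re}\bar z\operatorname{Tr}(V_0a_0M)}.$$

Apply (7), writing $M=Kc$ and $B=Kb$ with $c=(1-bb^*)^{1/2}V$. Then $a_1=(1-b^*b)^{1/2}$ and $|M|^2+|B|^2=|K|^2$. The marginal density of $(b,V)$ is proportional to
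$$\int e^{-|K|^2+2\operatorname{Re}\bar z\operatorname{Tr}(V_0a_0Kc)}\,|\det K|^{2n}\,dK\,db_0\,dV_0 .$$
This integral has the form (8), with $\widetilde M=V_0a_0K$ and $\widetilde B=b_0K$. It is therefore proportional to
$$\int e^{-|\widetilde M|^2-|\widetilde B|^2+2\operatorname{Re}\bar z\operatorname{Tr}(\widetilde Mc)}\,d\widetilde M\,d\widetilde B\ \propto\ e^{s|c|^2}=e^{sn}e^{-s|b|^2}.$$
So $b$ has the same law as $b_0$. $\square$

**Proof of Lemma 3.** Let $A$ be an $n\times n$ Ginibre matrix, and put $g(X)=\mathbb E\log|\det(A-X)|^2$ for $\|X\|\le|z|$. The function $t\mapsto g(tX)$ is subharmonic and radial, so $g(X)\ge g(0)$. By Jensen's inequality, $g(X)\le n\log(n+s)$. With $\psi=\Gamma'/\Gamma$,
$$g(0)=\sum_{k=1}^n\psi(k)\ge\sum_{k=1}^n(\log k-1)\ge n\log n-2n .$$
Thus $0\le g(X)-g(0)\le nD$.

The first block column of $H_m$ is full. Condition on the other columns, and project the first block column onto the orthogonal complement of their span. The modulus of the determinant becomes the volume spanned by the other columns, times $|\det(A-zEa_0)|$, where $E$ is a contraction. Neither that volume nor $E$ depends on $a_0$. This proves the first assertion.

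The second follows from $\varphi_1(0)=g(0)$ and
$$g(za_0)\le\mathbb E\log\det Y_1\le n\log\big(\mathbb E\operatorname{Tr}Y_1/n\big)\le n\log(2n+s).\qquad\square$$

**Proof of Proposition 2.** Put $\phi(\gamma,s)=\int_0^1x^\gamma e^{-sx}dx$ and
$$\tau_k=\det\big[(-\partial_s)^i\partial_\gamma^j\phi\big]_{i,j=0}^{k-1},\qquad\tau_0=1.$$
By Proposition 1 with $N=1$ and Andréief's identity, $\int_{\mathfrak B}\det(bb^*)^\gamma e^{-s|b|^2}db$ is a constant multiple of $\tau_r(\gamma,s)$. Hence, by (5) and the Desnanot–Jacobi identity,
$$sU'(s)=-\frac sr\,\partial_s\partial_\gamma\log\tau_r=\frac sr\,\frac{\tau_{r+1}\tau_{r-1}}{\tau_r^2}\qquad\text{at }\gamma=0.$$
By scaling, $P_k(s)$ is a constant multiple of $s^{k(k+1)/2}\tau_k(0,s)$. So (2) holds up to a constant factor, and letting $s\to\infty$ shows that the factor is $1$.

Next, $c_0=1-e^{-s}$ and $c_{l+1}=sc_l'$. For $i\ge0$ it follows that $c_{i+1}(x)/x$ is $e^{-x}$ times a polynomial of degree exactly $i$. Termwise integration gives
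$$\int_0^s\frac{c_{i+1}(x)}x\,\frac{\log^j(s/x)}{j!}\,dx=c_{i-j}(s).$$
By Proposition 1, Andréief's identity and triangular changes of basis, $P_k(s)$ is a constant multiple of $\det[c_{i-j}(s)]$. As $s\to\infty$, we have $c_0\to1$, the $c_l$ with $l>0$ decay exponentially, and those with $l<0$ grow like powers of $\log s$. So the determinant tends to $1$, and the constant is $1$. $\square$

### 5.2. Wide staircases

**Proof of Theorem 2.** Write $L=L(r)$ and $\zeta_c=(r+1)N$. For $\gamma>-1$ define
$$\Pi(\gamma,s)=\frac{\mathbb E\big[\det(ZZ^*)^\gamma\,\mathbf 1\{\|Z\|^2\le s\}\big]}{\mathbb E\det(ZZ^*)^\gamma}.$$
We use two further lemmas.

**Lemma 4.** *For $0\le s\le(N-1)L$,*
$$0\le\frac{\log N!}N+\log L+\frac s{s_*}-U(s)\le\frac{\log s_*}N .$$

**Lemma 5.** *Fix a ball in $\mathbb C^2$ centred at the origin. For large $n$, the function $(\kappa,\xi)\mapsto\Pi(\kappa\varepsilon\zeta_c,\,s_*e^{\varepsilon\xi})$ extends holomorphically to the ball. As $n\to\infty$ it converges there uniformly to $F_2(\xi-\kappa)$.*

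*Part (i).* The function $U$ is convex in $\log s$, and derivatives of convex functions converge wherever the limit is differentiable. So it suffices to show that
$$U(\sigma s_*)-\log s_*\longrightarrow\sigma-1,\qquad0<\sigma<1.\tag{9}$$
When $N\ge\sqrt n$, this follows from Lemma 4.

When $N<\sqrt n$, put $N'=\lceil\sqrt n\,\rceil$, $r_-=\lfloor n/N'\rfloor-1$ and $r_+=\lceil n/N'\rceil+1$. The pattern $(N,r)$ contains all positions with $j-i\le rN$ and none with $j-i\ge(r+1)N$. It therefore lies between the patterns $(N',r_-)$ and $(N',r_+)$.

By subharmonicity, replacing a zero entry by an independent Gaussian cannot decrease $\mathbb E\log|\det(H-z)|$. Claim 1, along common matrix sizes, then places $U$ between the functions $U$ of those two patterns. Since $N'L(r_\pm)\sim en\sim s_*$, Lemma 4 again gives (9).

*Part (ii).* Formula (5) can be written as $U(s)=\log s-n^{-1}\partial_\gamma\log\Pi(0,s)$. Let $\Phi(\kappa,\xi)$ be the logarithm of the function in Lemma 5. Since $n\zeta_c=1/(2\varepsilon^3)$, for $s=s_*e^{\varepsilon\xi}$ we get
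$$U(s)-\log s=-2\varepsilon^2\,\partial_\kappa\Phi(0,\xi).\tag{10}$$
Applying $s\partial_s=\varepsilon^{-1}\partial_\xi$ once and twice gives
$$\mu_{N,r}(|z|^2>s)=2\varepsilon\,\partial_\xi\partial_\kappa\Phi(0,\xi),\qquad\pi s\,\rho_{N,r}(\sqrt s)=-2\,\partial_\xi^2\partial_\kappa\Phi(0,\xi).$$
We have $F_2>0$ on $\mathbb R$. By Lemma 5 and Cauchy's formula, all derivatives of $\Phi$ converge to those of $\log F_2(\xi-\kappa)$, locally uniformly at real points. This proves (3) and (4).

*Part (iii).* The measure $\mathbb E\mu_m$ is rotation invariant, so
$$\frac1{mn}\mathbb E\log|\det(H_m-z)|^2-\log s=\int\log_+\frac{|w|^2}s\,d\,\mathbb E\mu_m(w).$$
This function is convex in $\log s$, with right derivative $-\mathbb E\mu_m(|w|^2>s)$. By Claim 1 it equals $U(s)-\log s+O(1/m)$ for $s=O(n)$. The first assertion therefore follows from (9).

If $m\varepsilon^2\to\infty$, then (10) shows that $\varepsilon^{-2}$ times this function tends to $2(\log F_2)'(\xi)$ at $s=s_*e^{\varepsilon\xi}$. Convexity lets us differentiate the limit, which gives the second assertion. $\square$

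Lemma 4 comes from two moment bounds. Second moments of determinants are used to locate the spectrum, for general variance profiles, in [17].

**Proof of Lemma 4.** Split the indices into $\ell=mr$ groups of size $N$. Let $S$ be the $0$–$1$ pattern of $H_m$.

*Upper bound on $U$.* Distinct monomials of the determinant are orthogonal, so
$$\mathbb E|\det(H_m-z)|^2=\sum_Is^{\ell N-|I|}\operatorname{per}S_I,$$
where $S_I$ is the principal submatrix on the index set $I$. If $I$ has $i_k$ elements in group $k$, then $\operatorname{per}S_I$ is $\prod_ki_k!$ times the coefficient of $\prod_kx_k^{i_k}$ in $\prod_k(\sum_{l\le k+r}x_l)^{i_k}$.

Bound this coefficient by evaluating at $x_l=i_l\theta^{-l}$, where $\theta=r/(r+1)$. This gives
$$\operatorname{per}S_I\le\prod_{k:\,i_k>0}i_k!\,(Lj_k/i_k)^{i_k},\qquad j_k=L^{-1}\sum_{l\le k+r}\theta^{k-l}i_l .$$
Since $\sum_{d\ge-r}\theta^d=L$, we have $\sum j_k\le\sum i_k$. Together with $(j/i)^i\le e^{j-i}$, this yields $\operatorname{per}S_I\le\prod_ki_k!\,L^{i_k}$. Summing over $I$,
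$$\mathbb E|\det(H_m-z)|^2\le\big(N!\,L^Ne^{s/L}\big)^\ell .$$
Jensen's inequality and Claim 1 give the first inequality of the lemma.

*Lower bound on $U$.* Let $X$ be $H_m-z$ without its last row. That row is full, so
$$\mathbb E\log|\det(H_m-z)|^2\ge\mathbb E\log\det XX^*+\psi(1)\ge-\log\mathbb E\big[\det(XX^*)^{-1}\big]+\psi(1).$$
For $\eta>0$ we have $\det(\eta+XX^*)^{-1}=\eta\,\pi^{-\ell N}\int e^{-\eta|x|^2-|Xx|^2}dx$. Take expectations and put $u_i=\eta|x_i|^2$. Then
$$\mathbb E\det(\eta+XX^*)^{-1}=\int_{\mathbb R_+^{\ell N}}e^{-C_\ell}\prod_{i<\ell N}\frac{e^{-su_i/(\eta+V_i)}}{\eta+V_i}\,du .$$
Here $C_k$ is the sum of the $u_i$ over the first $k$ groups, $C_0=0$, $C_k=C_\ell$ for $k>\ell$, and $V_i=C_{\lceil i/N\rceil+r}$.

Let $\eta\to0$. Dominated convergence applies, because the estimates below show that the integrand with $\eta=s=0$ is integrable. Insert the missing last factor at a cost of $e^sC_\ell$, and integrate within each group. With $y_k=(C_k-C_{k-1})/C_{k+r}$, we obtain
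$$\mathbb E\det(XX^*)^{-1}\le\frac{e^s}{\Gamma(N)^\ell}\int_{0<C_1<\dots<C_\ell}\Big(\prod_{k=1}^\ell y_k^{N-1}e^{-sy_k}\Big)\,C_\ell e^{-C_\ell}\prod_{k=1}^\ell\frac{dC_k}{C_{k+r}} .$$
Without the bracket the integral is at most $1$, as one sees by using $C_{k+r}\ge C_{k+1}$ and integrating $C_1,C_2,\dots$ in turn.

To bound the bracket, put $t_k=C_{k-1}/C_k$. Since the maximum of $(1-t)t^r$ on $[0,1]$ is $1/L$,
$$\prod_ky_k=\prod_{k=1}^\ell(1-t_k)\,t_k^{\min(r,k-1)}\le L^{r-\ell}.$$
Also $y^{N-1}e^{-sy}\le L^{1-N}e^{-s/L}(Ly)^{N-1-s/L}$, because $Ly\ge1+\log Ly$. The last exponent lies in $[0,N]$, so the bracket is at most $(L^{1-N}e^{-s/L})^\ell L^{rN}$. Letting $m\to\infty$,
$$NU(s)\ge\log\Gamma(N)+(N-1)\log L+s/L .$$
This is the second inequality. $\square$

**Proof of Lemma 5.** *Step 1: the kernel.* Put $Q(\zeta)=\prod_{j=0}^{N-1}(\zeta-j)^r$. Following [1, Theorem 3(c)], define
$$\mathcal K(x,y)=\frac1{(2\pi i)^2}\int d\zeta\oint d\omega\ \frac{x^{-\zeta-\gamma-1}y^{\omega+\gamma}}{\zeta-\omega}\ \frac{\Gamma(\zeta+\gamma+1)\,Q(\zeta)}{\Gamma(\omega+\gamma+1)\,Q(\omega)} .$$
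The $\omega$-loop goes counterclockwise around the zeros of $Q$. The $\zeta$-line runs upwards, to the right of the loop. We check that, for real $\gamma>-1$, this is the correlation kernel of the ensemble of Proposition 1 weighted by $\prod_ix_i^\gamma$.

Replacing $Q(\zeta)$ by $Q(\zeta)-Q(\omega)$ does not change the integral, since the extra term has no pole inside the loop. Now $(Q(\zeta)-Q(\omega))/(\zeta-\omega)$ is a polynomial of degree $n-1$ in $\zeta$. By Mellin inversion, $\mathcal K(\cdot,y)$ is $e^{-x}$ times a polynomial of degree less than $n$. By residues, $\mathcal K(x,\cdot)$ lies in the span of the functions $y^{j+\gamma}\log^ky$, with $j<N$ and $k<r$.

For $t$ near a zero of $Q$, Mellin inversion also gives
$$\int_0^\infty x^{t+\gamma}\mathcal K(x,y)\,dx=y^{t+\gamma}+Q(t)h(t,y),$$
with $h$ holomorphic in $t$. So $\mathcal K$ reproduces that span. These properties characterise the kernel of a biorthogonal ensemble [4]. Hence $\Pi(\gamma,s)=\det(1-\mathcal K)_{L^2(s,\infty)}$.

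*Step 2: the phase.* Put $\delta=1/r$, $\gamma=\kappa\varepsilon\zeta_c=O(n^{1/3})$ and
$$G(\zeta)=\Gamma(\zeta+\gamma+1)\,Q(\zeta)\,s_*^{-\zeta},\qquad\zeta=\zeta_c+nv .$$
The zeros of $Q$ correspond to $v\in[-1-\delta,-1]$. Define $f=f_\delta$ on $\mathbb C\setminus(-\infty,-1]$ by $f(0)=0$ and
$$f'(v)=\frac1\delta\int_1^{1+\delta}\Big[\log\Big(1+\frac vt\Big)-\frac v{t+v}\Big]dt .\tag{11}$$
This extends to $\delta=0$ by continuity. For all $\delta\in[0,1]$,
$$f'(0)=0,\qquad f''(v)=\frac v{(1+v)(1+\delta+v)},\qquad f(v)=\frac{v^3}{6(1+\delta)}+O(v^4).$$

If $|v|\le\frac12$ or $\operatorname{Re}v\ge0$, Stirling's formula gives
$$\frac{G'}G(\zeta)=\log\frac\zeta{s_*}+r\log\frac\zeta{\zeta-N}+\frac\gamma\zeta+O(n^{-1})=f'(v)+\frac\gamma\zeta+O(n^{-1}).$$
Therefore, in that region,
$$\log\frac{G(\zeta)}{G(\zeta_c)}=nf(v)+\gamma\log\Big(1+\frac v{1+\delta}\Big)+O(|v|).\tag{12}$$

The function $\operatorname{Re}f$ extends continuously across the cut, with the value $-\infty$ at $v=-1$ when $\delta=0$. On compact sets at a fixed distance from $[-1-\delta,-1]$, Stirling's formula and the reflection formula give
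$$|G(\zeta_c)/G(\zeta)|\le e^{-n\operatorname{Re}f(v)+o(n)}.\tag{13}$$
Both estimates are uniform in $r$ and in bounded complex $\kappa$.

*Step 3: the contours.* It suffices to prove the lemma along subsequences on which $\delta$ converges. We choose the contours for the limiting value of $\delta$ and describe their upper halves. The lower halves are their mirror images. Fix a small $t_0>0$.

The $\zeta$-contour goes straight from $v=0$ to $t_0e^{i\pi/3}$, and then vertically upwards. On the vertical part, $u=1+v/t$ has $|u|>1$. The imaginary part of the integrand in (11) is $\arg u-|u|^{-1}\sin\arg u$, which is bounded below there by a positive constant. So $\operatorname{Re}f\le-c|v|^3$ on the first segment, and $\operatorname{Re}f\le-c|v|$ on the vertical part.

The $\omega$-contour goes straight from $v=0$ to $t_0e^{2\pi i/3}$, and on this segment $\operatorname{Re}f\ge c|v|^3$. We claim that it can be continued through the open second quadrant, within $\{\operatorname{Re}f>0\}$, to a real point $v_*<-1-\delta$.

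The formula for $f''$ shows that the derivative of $\operatorname{Re}f$ along the negative axis has signs $+,-,+$ from left to right. The first change of sign is at some $v_*<-1-\delta$. Since $f(0)=0$, the set $I=\{v<0:\operatorname{Re}f(v)>0\}$ is either empty or an interval containing $v_*$.

On the positive imaginary axis $\operatorname{Re}f<0$, by the computation just made for the vertical line. At infinity $f(v)=v\log v-c_0v+O(\log|v|)$ with $c_0$ real, so $\operatorname{Re}f\to-\infty$ in the closed second quadrant. Consider the component of $\{\operatorname{Re}f>0\}$ in the open quadrant that contains our segment. By the maximum principle its closure must meet $I$. Since $I$ is an interval and $\operatorname{Re}f>0$ near it, the component reaches $v_*$. This proves the claim.

The resulting loop surrounds $[-1-\delta,-1]$. Away from the initial segments, $\operatorname{Re}f\ge c>0$ on the loop, and this persists for nearby $\delta$.

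*Step 4: the limit.* Write $\zeta=\zeta_c+\zeta'/\varepsilon$ and $\omega=\zeta_c+\omega'/\varepsilon$, so that $\zeta'=n\varepsilon v$. Translate the two contours by $+1$ and $-1$ in the primed variables. Then $\operatorname{Re}\zeta'\ge1$ and $\operatorname{Re}\omega'\le-1$.

Put $x=s_*e^{\varepsilon(\xi+t)}$ and $y=s_*e^{\varepsilon(\xi+t')}$. Up to the factor $(y/x)^{\gamma+\zeta_c}$, which does not affect determinants, $\varepsilon x\mathcal K(x,y)$ equals
$$\widetilde{\mathcal K}(t,t')=\frac1{(2\pi i)^2}\iint\frac{G(\zeta)}{G(\omega)}\,e^{-(\xi+t)\zeta'+(\xi+t')\omega'}\,\frac{d\zeta'\,d\omega'}{\zeta'-\omega'} .$$
Since $\varepsilon^{-3}=2(1+\delta)n^2$, formula (12) gives
$$G(\zeta)/G(\zeta_c)\longrightarrow e^{\zeta'^3/3+\kappa\zeta'}\qquad\text{for fixed }\zeta'.$$

On the segments through the critical point, (12) bounds $|G(\zeta)/G(\zeta_c)|$ by $Ce^{-c|\zeta'|^3}$, and $|G(\zeta_c)/G(\omega)|$ by $Ce^{-c|\omega'|^3}$. On the rest of the contours, (12) and (13) bound them by $e^{-cn|v|}$. This dominates the factors containing $\xi$, which are at most $e^{Cn^{1/3}|v|}$.

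Consequently $\widetilde{\mathcal K}$ is holomorphic in $(\kappa,\xi)$ on the ball, and $|\widetilde{\mathcal K}(t,t')|\le Ce^{-t-t'}$ for $t,t'\ge0$. By dominated convergence it tends, uniformly on the ball, to
$$\frac1{(2\pi i)^2}\iint\frac{e^{\zeta'^3/3-(\xi-\kappa+t)\zeta'}}{e^{\omega'^3/3-(\xi-\kappa+t')\omega'}}\,\frac{d\zeta'\,d\omega'}{\zeta'-\omega'} .$$
This is the Airy kernel at $(\xi-\kappa+t,\ \xi-\kappa+t')$. Hadamard's inequality lets us pass to the limit in the Fredholm series on $(0,\infty)$, and the lemma follows. $\square$

## 6. Outlook

The following questions are not settled here.

1. The condition $m\gg n^{4/3}$ in Theorem 2(iii) is probably not sharp. Comparing $\varepsilon$ with the Ginibre scale $(mn)^{-1/2}$ suggests a crossover to the error function at $m\asymp n^{1/3}$.
2. Remark 1 suggests that the profile (4) is common to long one-dimensional complex band matrices, with other variance profiles and other entry laws. Our proof uses both the Gaussian law and the Young diagram shape.
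3. For real Gaussian entries, find the limiting distribution and the proportion of real eigenvalues.
4. Determine which other periodic borders lead to a chain with an explicit invariant law.
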